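# Portfolio Selection and its Application to Meta Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex problem can usually be attacked by many iterative methods, and a convex combination of their steps may converge much faster than any one of them. Known guarantees for combining arbitrary methods leave an additive error that decays polynomially, so they cannot preserve a fast rate. We show that not knowing the best combination costs only an additive number of iterations. Suppose the per-step progress of some combination of $k$ black-box methods guarantees accuracy $\epsilon$ in $\tau$ steps. Our meta algorithm then needs $\tau+O(k\log((2+M)(1+\tau/k)))$ steps, each using one function value and one subgradient. Here $M$ measures the damage that the worst method can do. The algorithm has no parameters, and the objective need only be convex. For a pool of descent methods, a multiplicative update matches the best single method with a delay of $\ln k$ steps. The proofs treat the methods as stocks and their linearized progress as returns. Matching lower bounds determine the minimax delay of deterministic meta algorithms up to a universal constant.

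## 1. INTRODUCTION

Anyone minimizing a convex function $\phi$ can choose among gradient steps, block minimization, Newton steps, multiplicative updates and unproven heuristics. Das and Banerjee [5] asked whether the iterates of $k$ such base algorithms can be combined so as to beat the best of them. Their two meta algorithms compete with the best convex combination. The regret over $T$ rounds is $O(\sqrt{T\log k})$ for bounded gradients, and $O(k\log T)$ under exp-concavity. They applied these bounds to portfolio selection.

For a fixed objective, such bounds leave an error of order $T^{-1/2}$ or $(\log T)/T$. They therefore certify only $\mathrm{poly}(1/\epsilon)$ iterations, even when a base algorithm converges linearly. Minimizing over the convex hull of the iterates in every round would keep the rate, but it multiplies the number of oracle calls by the cost of a $k$-dimensional convex problem. We ask: can one oracle call per round give the *convergence rate* of the best combination?

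We let the base algorithms see the best point $x_t$ found so far. They return feasible points $X_t=[x_{t,1}\cdots x_{t,k}]$ by any means. A combination $w$ in the simplex $\Delta_k$ would decrease the objective by $\delta_t(w)=\phi(x_t)-\phi(X_tw)$. The meta algorithm decreases it by $\delta_t=\phi(x_t)-\phi(x_{t+1})$. We count the steps it loses by the *delay*

$$D_T(w)=\sum_{t=1}^T\left(1-\frac{\delta_t}{\delta_t(w)}\right).\tag{1}$$

Call $w$ *$M$-admissible* if, in every round considered,

$$\delta_t(w)>0\quad\text{and}\quad \phi(x_{t,h})-\phi(x_t)\le M\,\delta_t(w)\ \text{ for all }h.\tag{2}$$

When no base algorithm increases $\phi$, we can take $M=0$. Our main result is that, for $k\ge4$, the minimax delay of deterministic meta algorithms against $M$-admissible combinations is

$$\Theta\Big(\min\big\{T,\ k\ln\big((2+M)(1+T/k)\big)\big\}\Big).\tag{3}$$

One algorithm attains (3) without knowing $M$, $T$ or the optimal value. It assumes no smoothness, curvature or gradient bound. Any iteration bound that follows from the per-step progress of $w$ passes to this algorithm with leading constant one, plus the delay.

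The closest earlier results concern gradient steps on smooth functions. Multidimensional backtracking [11] attains the rate of the best diagonal preconditioner in $\mathbb R^d$ up to a factor $\sqrt{2d}$. Online scaled gradient methods [6] learn a preconditioner from a normalized measure of progress, and their general bounds have regret of order $\sqrt T$. Related work treats quasi-Newton methods [10] and the diagonal problem with known optimal value [19]. Other methods select the best of $k$ regret guarantees [4] or, with acceleration, the best of $k$ geometries [18].

We take from [6, 11] the idea of differentiating one step's progress with respect to the weights. The new step is to normalize by the comparator's own progress. This turns a pool of arbitrary update rules into a stock market, reversing the direction of [5]. Harmful heuristics give negative returns. We handle them with an algorithm that joins Cover's universal portfolio [2] to the center-of-gravity method [12, 15].

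Section 2 develops two algorithms for markets with signed returns. Section 3 applies them to meta optimization. Section 4 proves the lower bounds, and Section 5 discusses limitations.

## 2. PORTFOLIO SELECTION WITH SIGNED RETURNS

Let $k\ge2$. Write $e_h$ for the corners of $\Delta_k$, $\mathbf 1$ for the all-ones vector, and $a_\pm=\max\{\pm a,0\}$.

In round $t$ a learner picks $w_t\in\Delta_k$, sees an arbitrary $r_t\in\mathbb R^k$, and is credited $\delta_t=(r_t^\top w_t)_+$. A comparator $w\in\Delta_k$ is *$M$-solvent* if

$$r_t^\top w>0\quad\text{and}\quad r_{t,h}\ge-M\,r_t^\top w\qquad\text{for all }h\text{ and }t\le T.\tag{4}$$

The learner's total credit, in units of the comparator's returns, is

$$S_T(w)=\sum_{t=1}^T\frac{\delta_t}{r_t^\top w}.$$

We want $T-S_T(w)$ to be small.

### 2.1 Online Shifted Updates

When $M$ is known, we can make the returns nonnegative and use an ordinary portfolio algorithm. Such an algorithm has *regret bound* $R_T(w)$ if

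$$\sum_{t=1}^T\ln\frac{\tilde r_t^\top w}{\tilde r_t^\top w_t}\le R_T(w)$$

for all sequences of nonzero $\tilde r_t\in\mathbb R^k_+$.

**Algorithm 1** Online Shifted Update (OSU)

Given $M\ge0$ and a portfolio algorithm $\mathcal B$, in each round $t$:

1. Play the portfolio $w_t$ of $\mathcal B$ and receive $r_t$.
2. Set $\mu_t=\max\{M\delta_t,\,-\min_h r_{t,h}\}$.
3. Pass $\tilde r_t=r_t+\mu_t\mathbf 1$ to $\mathcal B$, unless it is zero.

**Theorem 1** *For every $M$-solvent $w$, OSU satisfies $T-S_T(w)\le(1+M)R_T(w)$.*

PROOF. Fix $t$ and let $b=r_t^\top w>0$. Since $\mu_t\ge0$, we have $\tilde r_t^\top w>0$, so no round is skipped. If $\delta_t\ge b$, then $\mu_t\ge Mb$. If $\delta_t<b$, then $\mu_t\le Mb$ by (4). In both cases

$$\ln\frac{\tilde r_t^\top w_t}{\tilde r_t^\top w}\le\frac{\delta_t+\mu_t}{b+\mu_t}-1=\frac{\delta_t-b}{b+\mu_t}\le\frac1{1+M}\left(\frac{\delta_t}b-1\right).$$

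Summing over $t$ gives the claim. □

Three choices of $\mathcal B$ are useful.

- Buy-and-hold starts uniformly and sets $w_{t+1,h}\propto w_{t,h}\tilde r_{t,h}$. Its wealth is the average wealth of the stocks, so $R_T(e_h)=\ln k$.
- Cover's algorithm on $s$ stocks has regret at most $(s-1)\ln(T+1)$ [2, 3]. Dividing the capital among all subsets of size $s$ gives $R_T(w)=\ln\binom ks+(s-1)\ln(T+1)$ for every $w$ with at most $s$ nonzero entries.
- The algorithm of [9, Theorem 1.1] has $R_T(w)=O(k\log(T+k))$ for every $w$, and takes time $\tilde O(k^2T+k^3)$ per round.

### 2.2 Online Centroid Updates

For a pool containing heuristics, $M$ is unknown and may be huge. We now reduce the dependence on $M$ to a logarithm, and remove the need to know it.

Algorithm 2 applies continuous exponential weights, as in [8], to the loss $\delta_t/r_t^\top v$. The loss is taken to be infinite when $r_t^\top v\le0$. In a round with $\delta_t=0$, the update simply discards a half-space, as a cutting-plane method would. Throughout, $\eta=1/e$.

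**Algorithm 2** Online Centroid Update (OCU)

Let $p_1$ be the uniform density on $\Delta_k$. In each round $t$:

1. Play $w_t=\int v\,p_t(v)\,dv$ and receive $r_t$.
2. Set $p_{t+1}(v)\propto p_t(v)\exp(-\eta\,\delta_t/r_t^\top v)$ where $r_t^\top v>0$, and $p_{t+1}(v)=0$ elsewhere.

If all the mass disappears, then no solvent comparator exists, and the algorithm may continue arbitrarily.

This loss is not exp-concave, so the usual analysis does not apply. The inequality we need does hold for *log-concave* distributions. We use two standard facts [17]: linear images of log-concave distributions are log-concave, and a log-concave density on $\mathbb R$ has a log-concave distribution function. The next lemma interpolates between Jensen's inequality and Grünbaum's inequality [7]. Log-concave density updates have also been used in contextual search [16].

**Lemma 1** *Let $Y$ be constant or have a log-concave density on $\mathbb R$. Let $\zeta\ge0$ and $m\ge(\mathbb EY-\zeta\,\mathbb E|Y-\mathbb EY|)_+$. Then*

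$$\mathbb E\left[\mathbb I\{Y>0\}\,e^{\eta(1-m/Y)}\right]\le e^{2\eta\zeta}.\tag{5}$$

PROOF. The constant case is immediate. The left side is nonincreasing in $m$, so we may take $m$ equal to its lower bound. Let $F$ be the distribution function of $Y$, and let $p=F(0)$. If $p\ge1/e$, the left side is at most $(1-p)e^\eta\le e^{\eta-p}\le1$.

Now suppose $p<1/e$, and let $\mu=\mathbb E[Y\mid Y>0]$. We claim that

$$\mathbb EY>0\quad\text{and}\quad1-\mathbb EY/\mu\le ep.\tag{6}$$

This is clear for $p=0$. Otherwise put $a=\ln(1/p)>1$. The function $\ln F$ is concave and finite near $0$, so it has a supergradient $\lambda$ there. We have $\lambda>0$ because $F$ tends to $1$. Hence $F(y)\le pe^{\lambda y}$ for all $y$, and

$$\mathbb EY_-=\int_{-\infty}^0F(y)\,dy\le\frac p\lambda,\qquad
\mathbb EY_+\ge\int_0^{a/\lambda}(1-pe^{\lambda y})\,dy=\frac{a-1+p}\lambda .$$

It follows that $\mathbb EY/\mathbb EY_+\ge(a-1)/(a-1+p)>0$. Since $\mu=\mathbb EY_+/(1-p)$,

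$$1-\frac{\mathbb EY}\mu\le1-\frac{(1-p)(a-1)}{a-1+p}=\frac{ap}{a-1+e^{-a}}.$$

The function $a-1+e^{-a}-a/e$ vanishes at $a=1$ and increases for $a\ge1$. This proves (6).

As $\mathbb EY>0$, we have $\mathbb E|Y-\mathbb EY|=2\,\mathbb E(Y-\mathbb EY)_+\le2\mu$. Thus $0\le m\le\mu$ and $1-m/\mu\le ep+2\zeta$. Let $b=\eta m/\mu\in[0,1]$. For $y>0$,

$$e^{\eta m/\mu-\eta m/y}=e^{b(1-\mu/y)}\le(y/\mu)^b\le1+b\,(y/\mu-1).$$

At $y=Y$, the last expression has conditional mean one given $Y>0$. The left side of (5) is therefore at most

$$(1-p)\,e^{\eta(1-m/\mu)}\le e^{-p+\eta ep+2\eta\zeta}=e^{2\eta\zeta}.\qquad\square$$

**Theorem 2** *Let $K=e(k-1)$. For every $M\ge0$ and every $M$-solvent $w$, OCU satisfies*

$$T-S_T(w)\le K\ln\Big(e\,(1+M)\big(1+S_T(w)/K\big)\Big).\tag{7}$$

PROOF. Define

$$Z_t=\int p_1(v)\prod_{s\le t}\mathbb I\{r_s^\top v>0\}\,e^{\eta(1-\delta_s/r_s^\top v)}\,dv,\qquad Z_0=1.$$

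The function $1/r_s^\top v$ is convex where $r_s^\top v>0$, so every $p_t$ is log-concave. Apply Lemma 1 to $Y=r_t^\top v$ with $v\sim p_t$, taking $m=\delta_t=(\mathbb EY)_+$ and $\zeta=0$. This gives $Z_t\le Z_{t-1}$, and hence $Z_T\le1$.

For a lower bound on $Z_T$ we shrink the simplex toward $w$, as in [1]. Fix $\bar S>S_T(w)$, and set $\beta=K/(K+\bar S)$ and $\alpha=\beta/(1+M)$. The set $(1-\alpha)w+\alpha\Delta_k$ has prior mass $\alpha^{k-1}$. By (4), each of its points $v$ satisfies

$$r_t^\top v\ge(1-\alpha-\alpha M)\,r_t^\top w=(1-\beta)\,r_t^\top w>0 .$$

Consequently $S_T(v)\le S_T(w)/(1-\beta)\le S_T(w)+K$, and

$$1\ge Z_T\ge\alpha^{k-1}e^{\eta(T-S_T(w)-K)}.$$

Take logarithms and let $\bar S$ decrease to $S_T(w)$. □

The centroid need not be exact. Suppose that for every $r$, the variable $Y=r^\top v$ with $v\sim p_t$ satisfies $|r^\top w_t-\mathbb EY|\le t^{-2}\,\mathbb E|Y-\mathbb EY|$. By Lemma 1, the bound (7) then grows by at most $2\sum_t t^{-2}<4$. This permits estimating the centroid by log-concave sampling [13].

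## 3. PORTFOLIO SELECTION FOR META OPTIMIZATION

Let $\phi$ be convex on a convex set $P$, with finite infimum $\phi^*$. An oracle returns the value and a subgradient of $\phi$ at any queried point of $P$. After one call at the starting point $x_1$, round $t$ proceeds as follows.

1. Receive $x_{t,1},\ldots,x_{t,k}\in P$ from the base algorithms, and $w_t$ from OSU or OCU.
2. Query $y_t=X_tw_t$, obtaining $\phi(y_t)$ and a subgradient $g_t$.
3. Let $x_{t+1}$ be the better of $x_t$ and $y_t$.
4. Report the returns

$$r_{t,h}=\phi(x_t)-\phi(y_t)-g_t^\top(x_{t,h}-y_t).\tag{8}$$

The meta algorithm does not evaluate $\phi$ at the individual base iterates.

**Lemma 2** *The credit $(r_t^\top w_t)_+$ equals the decrease $\phi(x_t)-\phi(x_{t+1})$. Every $M$-admissible $w$ is $M$-solvent, and it satisfies $S_T(w)\le\sum_{t\le T}\delta_t/\delta_t(w)$.*

PROOF. Averaging (8) with weights $w_t$ gives $r_t^\top w_t=\phi(x_t)-\phi(y_t)$, which proves the first claim. For any $v\in\Delta_k$, convexity gives

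$$r_t^\top v=\phi(x_t)-\big[\phi(y_t)+g_t^\top(X_tv-y_t)\big]\ge\delta_t(v).$$

Hence $r_t^\top w\ge\delta_t(w)>0$ and $r_{t,h}\ge\delta_t(e_h)\ge-M\delta_t(w)\ge-M\,r_t^\top w$. The bound on $S_T(w)$ follows because $\delta_t\ge0$. □

Write $G_t=\phi(x_t)-\phi^*$ and fix $0<\epsilon<G_1$. Let $q$ be positive and nondecreasing on $[\epsilon,G_1]$. We say that $w$ has *progress* $q$ if $\delta_t(w)\ge q(G_t)$ whenever $G_t>\epsilon$. The associated iteration bound is

$$\tau=\int_\epsilon^{G_1}\frac{du}{q(u)}.$$

A method whose every step makes this much progress reaches accuracy $\epsilon$ within $\lceil\tau\rceil$ steps. For $q(u)=\gamma u$ we get $\tau=\gamma^{-1}\ln(G_1/\epsilon)$, and for $q(u)=u^2/C$ we get $\tau<C/\epsilon$. The algorithms never see $q$, so it may be the best function valid for the instance at hand.

**Theorem 3** *Let $w$ be $M$-admissible for $T$ rounds. Then*

$$D_T(w)\le K\ln\big(e(1+M)(1+T/K)\big)\ \text{ for OCU},\qquad D_T(w)\le(1+M)R_T(w)\ \text{ for OSU}.$$

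*Suppose that $w$ has progress $q$ and is $M$-admissible while $G_t>\epsilon$. Then OCU reaches accuracy $\epsilon$ within*

$$\tau+1+K\ln\big(e(1+M)(1+\tau/K)\big)\tag{9}$$

*rounds. If $w$ is a corner, OSU with buy-and-hold needs at most $\tau+1+(1+M)\ln k$ rounds.*

PROOF. Lemma 2 gives $D_T(w)\le T-S_T(w)$. The OSU bound follows from Theorem 1. The OCU bound is trivial if $S_T(w)\ge T$, and otherwise follows from (7).

If $G_{T+1}>\epsilon$, then Lemma 2 and the monotonicity of $q$ give

$$S_T(w)\le\sum_{t=1}^T\frac{G_t-G_{t+1}}{q(G_t)}\le\int_{G_{T+1}}^{G_1}\frac{du}{q(u)}\le\tau .$$

Theorem 2 then forces $T\le\tau+K\ln(e(1+M)(1+\tau/K))$. For a corner and buy-and-hold, Theorem 1 forces $T\le\tau+(1+M)\ln k$. □

**Descent methods:** Suppose no base algorithm increases $\phi$. With $M=0$, OSU with buy-and-hold is the parameter-free rule $w_{t+1,h}\propto w_{t,h}r_{t,h}$. It costs $k$ inner products per round. Its delay against any single method that always makes progress is at most $\ln k$, however long it runs.

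**Arbitrary heuristics:** The assumptions of [5] are $\|x\|_1\le c$ and $\|\nabla\phi\|_\infty\le g_\infty$ on $P$. They imply that $\phi$ varies by at most $2cg_\infty$. So (9) holds with $M=2cg_\infty/q(\epsilon)$, whatever the other base algorithms do. The problem constants now appear only inside a logarithm.

**Beating every base algorithm:** Let $\phi(x)=\|x\|_2^2$ on $\mathbb R^k$ and $x_1=\mathbf 1$, and let algorithm $h$ set coordinate $h$ to zero. Run separately, the algorithms stall after one step. The hull of their iterates then contains no value below $(1-1/k)^2\phi(x_1)$. When they are restarted from $x_t$, the uniform combination has progress $q(u)=u/k$ with $M=0$. So OCU converges linearly.

More generally, a linear rate is inherited with its exact contraction factor.

**Corollary 1** *If $\delta_t(w)\ge\gamma G_t>0$ for all $t\le T$, then*

$$G_{T+1}\le G_1\left(1-\gamma+\gamma\,\frac{D_T(w)}T\right)^T.$$

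*In particular, if this hypothesis and (2) hold in all rounds for some fixed $M$, then OCU has $\limsup_T G_T^{1/T}\le1-\gamma$.*

PROOF. We have $0\le G_{t+1}/G_t=1-\delta_t/G_t\le1-\gamma\,\delta_t/\delta_t(w)$. Apply the inequality of arithmetic and geometric means, and then Theorem 3. □

**Per-coordinate step sizes:** The problem studied in [11] is one special case. There the factor $\sqrt{2d}$ disappears from the leading term.

**Corollary 2** *Suppose $\kappa^{-1}Q^{-1}\preceq\nabla^2\phi\preceq Q^{-1}$ on $\mathbb R^d$, for an unknown diagonal matrix $Q$ with diagonal entries in $[b,B]$, where $b>0$. Knowing only $B$, one can reach accuracy $\epsilon$ with*

$$\tau+O\big(d\ln((2+\tau)\,dB/b)\big)$$

*oracle calls, where $\tau=\kappa\ln(G_1/\epsilon)$.*

PROOF. The gradient $g=\nabla\phi(x_t)$ was returned when $x_t$ was queried. Use the $d+1$ proposals $x_t$ and $x_t-dB\,g_ie_i$ for $1\le i\le d$. Put weight $Q_{ii}/(dB)$ on the $i$th coordinate step and the remaining weight on $x_t$. This combination $w$ gives $X_tw=x_t-Qg$, so

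$$\delta_t(w)\ge\tfrac12g^\top Qg\ge G_t/\kappa .$$

The $i$th coordinate step increases $\phi$ by at most $(dB)^2g_i^2/(2b)\le(dB/b)^2\delta_t(w)$. Apply (9) with $M=(dB/b)^2$. □

## 4. LOWER BOUNDS

We now allow any deterministic meta algorithm that makes one query per round. It may query any point in the convex hull of $x_1$ and *all* proposals so far. These are the points it knows to be feasible. As before, $x_t$ is the best point queried before round $t$.

### 4.1 From Markets to Objectives

We use a resisting oracle in the sense of [14]. Fix a meta algorithm, a horizon $T$ and a starting value $f_1>0$. Write $f_t=\phi(x_t)$.

**Lemma 3** *Let an adversary choose in each round a cap $c_t\in[0,f_t]$, see a vector $u_t\in\Delta_k$, and choose $r_t\in\mathbb R^k$. There is a rule for producing $u_t$ from the adversary's earlier choices such that the following holds. Every play corresponds to a fixed convex instance with $\phi^*=0$ on which*

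$$\delta_t(v)=\min\{c_t,\,r_t^\top v\}\quad\text{for all }v\in\Delta_k,\tag{10}$$

$$f_{t+1}\ge\min\Big\{f_t,\ \ f_t-\min\{c_t,r_t^\top u_t\},\ \ \min_{s<t}(f_s-c_s)\Big\}.\tag{11}$$

PROOF. Let $P$ be the probability simplex with scalar coordinates $x^{*},x^0$ and blocks $x^1,\ldots,x^T\in\mathbb R^k$. Start at the corner $x^0=1$. In round $t$ the base algorithms propose the $k$ corners of block $t$. Let $u_t$ be block $t$ of the query $y_t$, normalized to sum to one, or the uniform vector if that block is zero. Define

$$\phi(x)=f_1x^0+\sum_{t=1}^T\max\big\{0,\ (f_t-c_t)\mathbf 1^\top x^t,\ (f_t\mathbf 1-r_t)^\top x^t\big\}.$$

The query $y_t$ vanishes on all blocks after $t$. The terms for those blocks have value zero and admit the subgradient zero. The oracle can therefore answer using only the choices made so far, and these answers determine $f_{t+1}$ and $y_{t+1}$. So the construction is consistent.

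The function is nonnegative on $P$ and vanishes at the corner $x^*=1$. Evaluating it on block $t$ gives (10). Finally, $\phi(y_t)$ is a weighted average of $f_1$, of values at least $f_s-c_s$ for $s<t$, and of $f_t-\min\{c_t,r_t^\top u_t\}$. This gives (11). □

For a constant cap $c$, take $f_1=cT$. Then (11) keeps $f_t\ge c$ for $t\le T$. With the convention $\delta_0=c$, it also gives

$$\delta_t\le c,\qquad\delta_t\le\max\{(r_t^\top u_t)_+,\ c-\delta_{t-1}\}.\tag{12}$$

### 4.2 Hard Markets

The first market denies the learner any progress for as long as possible.

**Lemma 4** *Let $k\ge4$ and $L\ge1$. For $n$ rounds, an adversary can ensure $r_t^\top u_t\le0$ and $r_{t,h}\ge-L$ for all $h$, while some $w\in\Delta_k$ has $r_t^\top w\ge1$ throughout. This is possible*

*(a) with $n=\lfloor k/4\rfloor\,\lceil\frac13\log_2(L+2)\rceil$;*

*(b) with $n=\lfloor L\ln(1+k/L)\rfloor$ and $w$ a corner, if $L$ is an integer.*

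PROOF. (a) Use one phase of $\lfloor k/4\rfloor$ rounds for each integer $p$ with $0\le p<\frac13\log_2(L+2)$. Phase $p$ begins with a vector $b\ge0$ of sum $1-2^{-p}$. Let $\alpha=2^{-p}/k$. Since $\sum_h(b_h+\alpha)=1$, some $h$ has $u_{t,h}\le b_h+\alpha$. Mark this $h$ and play

$$r_t=\big(e_h-(b_h+\alpha)\mathbf 1\big)/\alpha .$$

Then $r_t^\top u_t\le0$.

At the end of the phase, add $2\alpha$ to each coordinate of $b$ marked during it. This adds at most $2^{-p-1}$ in total. Spread the rest of $2^{-p-1}$ evenly over all coordinates. Any $w\in\Delta_k$ that dominates the final $b$ has $r_t^\top w\ge1$ in all rounds.

A coordinate gains at most $5\alpha/2$ in a phase. So $b_h\le5(1-2^{-p})/k$ during phase $p$, and all returns in that phase are at least $-(5\cdot2^p-4)$. For $p=0$ we have $5\cdot2^p-4=1\le L$. For $p\ge1$ we have $5\cdot2^p-4\le8^p-2<L$.

(b) Keep a set $H$ of corners, initially all of them. In each round retain the $\lfloor|H|L/(L+1)\rfloor$ members on which $u_t$ is smallest. Their total weight is at most $L/(L+1)$. Give them return $1$, and give every other corner return $-L$. Then $r_t^\top u_t\le0$.

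The new set $H'$ satisfies $|H'|+L\ge(|H|+L)\,L/(L+1)$. After $n\ge1$ rounds,

$$|H|+L>(k+L)e^{-n/L}\ge L,$$

so some corner remains. □

The second market shows that the logarithm of $T$ is needed even for descent methods. It resembles a Pólya urn with damped steps.

**Lemma 5** *Let $m=\lfloor k/2\rfloor$. Against any deterministic learner there are returns with all $r_{t,h}\ge7/8$, and a $w\in\Delta_k$ with all $r_t^\top w\le9/8$, such that*

$$\sum_{t=1}^T\left(1-\frac{r_t^\top u_t}{r_t^\top w}\right)\ge\frac m{64}\ln\left(1+\frac T{33m}\right).$$

PROOF. *Construction.* Index $2m$ corners by pairs $(j,\sigma)$ with $1\le j\le m$ and $\sigma=\pm1$. Each $j$ has a state $\theta_j$, initially zero, and a count $n_j$ of the earlier rounds in which it was chosen. Let $\beta_i=1/(4(i+33))$. Call $j$ *active* if $|\theta_j|\le1/16$. Put $\rho_j=\beta_{n_j}/2$ if $j$ is active, and $\rho_j=0$ otherwise.

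Given $u=u_t$, let $a_j=\frac78+\frac m8(u_{j,+}+u_{j,-})$, so that $\sum_ja_j\le m$. Choose the $j$ that minimizes $a_j/(1+\rho_j)$. Draw $\sigma$ with probability $(1+\sigma\theta_j)/2$, and play

$$r_t=\tfrac78\mathbf 1+\tfrac m4e_{j,\sigma}.$$

If $j$ is active, add $\beta_{n_j}(\sigma-\theta_j)$ to $\theta_j$.

Each $\theta_j$ is a martingale and stays in $[-1/8,1/8]$. Let $\theta_j^*$ be its final value, and set $w_{j,\sigma}=(1+8\sigma\theta_j^*)/(2m)$. Then $z:=r_t^\top w=1+\sigma\theta_j^*$ lies in $[7/8,9/8]$.

*One round.* Condition on the past and on the current $\sigma$. Let $z_0=1+\sigma\theta_j$, computed before the update. If $j$ is inactive, then $z=z_0$. Otherwise write $\beta=\beta_{n_j}$. The conditional mean and variance of $z$ satisfy

$$\bar z=z_0+\beta(1-\sigma\theta_j)\ge z_0\left(1+\tfrac{15}{17}\beta\right),\qquad\operatorname{Var}z\le\sum_{i>n_j}\beta_i^2\le\frac\beta4 .$$

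The identity $1/z=1/\bar z-(z-\bar z)/\bar z^2+(z-\bar z)^2/(z\bar z^2)$ then gives $\mathbb E[1/z]\le(1+\beta/3)/\bar z$. Since $\beta\le1/132$, we have $(1+\beta/3)(1+\beta/2)\le1+15\beta/17$. In both cases, therefore, $z_0\,\mathbb E[1/z]\le1/(1+\rho_j)$.

Now average over $\sigma$, whose probability is $z_0/2$. With $\bar\rho=\frac1m\sum_i\rho_i$, the choice of $j$ gives

$$\mathbb E\left[\frac{r_t^\top u_t}{r_t^\top w}\;\middle|\;\text{past}\right]\le\frac{a_j}{1+\rho_j}\le\frac{\sum_ia_i}{\sum_i(1+\rho_i)}\le\frac1{1+\bar\rho}\le1-\frac{\bar\rho}2 .$$

*Summing.* Let $U$ be the number of active indices in round $t$. By the Cauchy–Schwarz inequality,

$$\bar\rho\ge\frac{U^2}{8m(t-1+33m)}.$$

Also $\mathbb E\theta_j^2\le\sum_{i\ge0}\beta_i^2\le1/512$, so each $j$ is active with probability at least $1/2$. Hence $\mathbb EU^2\ge m^2/4$, and round $t$ contributes at least $m/(64(t-1+33m))$ in expectation. Sum over $t$, and take an outcome that attains at least the expectation. □

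### 4.3 Results

**Theorem 4** *There is a universal constant $c_0>0$ such that the following holds for all $k\ge4$, $M\ge0$ and $T\ge1$. Every deterministic meta algorithm has an instance and an $M$-admissible $w$ with*

$$D_T(w)\ge c_0\min\big\{T,\ k\ln\big((2+M)(1+T/k)\big)\big\}.$$

*It also has an instance and an $M$-admissible corner $e_h$ with*

$$D_T(e_h)\ge\tfrac12\min\big\{T,\ \lfloor L\ln(1+k/L)\rfloor\big\},\qquad L=\lfloor2M+1\rfloor .$$

PROOF. Apply Lemma 3 with cap $1$. For the first $n'=\min\{n,T\}$ rounds, play $(r_t+\mathbf 1)/2$, where $r_t$ comes from Lemma 4 with $L=\lfloor2M+1\rfloor$. Afterwards play $\mathbf 1$. By (10), $\delta_t(w)=1$ and $\delta_t(e_h)\ge(1-L)/2\ge-M$, so $w$ is $M$-admissible.

By (12), $\delta_1\le1/2$ and $\delta_t\le\max\{1/2,1-\delta_{t-1}\}$ for $t\le n'$. Pair each such round having $\delta_t>1/2$ with its predecessor. These pairs are disjoint, and each has total decrease at most $1$. The first $n'$ rounds therefore contribute at least $n'/2$ to the delay, and later rounds contribute nonnegative amounts. Lemma 4(b) now gives the claim for corners. Lemma 4(a) gives a delay of $\Omega(\min\{T,k\ln(2+M)\})$.

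Next apply Lemma 3 with cap $9/8$ and the market of Lemma 5. Here $w$ is $0$-admissible, and $z_t:=\delta_t(w)=r_t^\top w\in[7/8,9/8]$. Let $b_t=r_t^\top u_t\ge7/8$. If $\delta_t>b_t$, then (12) forces $t>1$ and $\delta_{t-1}<1/4$. In that case

$$\frac{\delta_t-b_t}{z_t}\le\frac27<\frac59\le\frac{b_{t-1}-\delta_{t-1}}{z_{t-1}} .$$

Each excess is thus cancelled by a deficit in the preceding round, so $\sum_t\delta_t/z_t\le\sum_tb_t/z_t$. Lemma 5 gives $D_T(w)=\Omega(k\ln(1+T/k))$. The larger of the two lower bounds proves the first claim. □

Since $D_T(w)\le T$ always holds, Theorems 3 and 4 together prove (3). They also show that the minimax delay against the best single descent method is $\Theta(\ln k)$ once $T\ge\ln k$.

Finally, the term $k\ln(1+M)$ in the running time (9) is necessary even when the rate and the optimal value are known.

**Theorem 5** *Let $k\ge4$, $M\ge1$ and $G_1>\epsilon>0$. Let $0<q(u)\le u$ for $u>0$, let $q(0)=0$, and suppose $\psi(u)=u-q(u)$ is nondecreasing. Let $T^*$ be the number of applications of $\psi$ needed to bring $G_1$ to at most $\epsilon$, assumed finite. Every deterministic meta algorithm has an instance with initial gap $G_1$ on which some $w$ satisfies (2) and $\delta_t(w)=q(G_t)$ while $G_t>\epsilon$, and on which reaching accuracy $\epsilon$ takes at least*

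$$T^*+\min\Big\{T^*,\ \tfrac16\lfloor k/4\rfloor\log_2(M+2)\Big\}$$

*rounds.*

PROOF. Apply Lemma 3 with horizon $2T^*$, $f_1=G_1$ and $c_t=q(f_t)$. For $t\le n$ play $c_tr_t$, where $r_t$ and $n$ come from Lemma 4(a) with $L=M$. Afterwards play $c_t\mathbf 1$. Beyond the horizon, let all base algorithms propose the same point of value $\psi(f_t)$. Together with (10), this gives the required properties of $w$.

By (11) and the monotonicity of $\psi$, we have $f_2=f_1$ and $f_{t+1}\ge\min\{f_t,\psi(f_{t-1})\}$ for $2\le t\le n$. Induction gives $f_{t+1}\ge\psi^{\lfloor t/2\rfloor}(f_1)$ for $t\le n$. For $t>n$, (11) gives $f_{t+1}\ge\psi(f_t)$. Reaching accuracy $\epsilon$ in $t$ rounds therefore requires $t\ge2T^*$ or $t\ge T^*+n/2$. □

## 5. CONCLUSIONS

Linearized progress turns a pool of optimization algorithms into a market, and portfolio regret in that market counts lost iterations. As a result, one oracle call per round gives the per-step convergence guarantee of the best combination of black-box methods, up to an additive delay. This holds for every convex objective, and the delay we obtain is minimax optimal up to a constant.

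The results have several limits.

- The comparator must make progress in every round. A momentum method with only a multi-step guarantee is covered by treating a whole restart cycle as one step.
- The oracle is exact, and every base algorithm is called in every round. Any oracle calls that the base algorithms make themselves are extra.
- We count oracle calls, and have not analyzed the running time of sampling for OCU.
- The lower bounds are for deterministic meta algorithms. They show that the term $k\ln(1+T/k)$ is necessary in the delay. We do not know whether its counterpart in (9) is necessary for a linear rate.
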